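# Conditional Mutual Information Bounds for Next-Token Prediction under Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the generalization gap of next-token predictors trained on $N$ independent length-$T$ trajectories of a finite-memory Markov source. Kavian, Zaidi and Sefidgaran control this gap by the mutual information $I(\mathbf S;W)$ and a worst-case mixing time. We replace both by smaller quantities. For logits bounded by $B$, the expected cross-entropy gap is at most $32B\sqrt{\Lambda\,\mathrm{CMI}/(NT)}$. Here $\mathrm{CMI}\le I(\mathbf S;W)$ is a conditional mutual information, which measures how well the losses distinguish training windows from test windows, and $\Lambda$ is a sum of average-case mixing coefficients. For a first-order source and context length $\rho$, one has $\Lambda\le\rho+\tau_{\min}/4$, where the earlier main theorem has a factor of order $\rho^2\tau_{\min}$. The bound has no logarithmic factor or additive mixing error, needs no stationarity, and is optimal up to a universal constant. Its proof rests on an exact symmetrization of two independent Markov trajectories. We also show that, when a predictor overfits a uniformly mixing source, the conditional information determines the gap in prediction error up to a logarithmic factor.

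**Index Terms.** Next-token prediction, generalization bounds, Markov processes, conditional mutual information, symmetrization.

## I. Introduction

An autoregressive model is fitted to overlapping windows cut from a set of token sequences. Its generalization depends on how many effectively independent examples these windows supply, and on how much the learner retains about them. Kavian, Zaidi and Sefidgaran [1] quantified both effects. For context length $\rho$, dictionary size $d$ and logits bounded by $B$, their Theorem 1 and its refinement, Lemma 1, read

$$
\mathbb E[\operatorname{gen}(\mathbf S,W)]\le\big(2B(1+2\rho)+\log d\big)\sqrt{\frac{\tau_{\min}I(\mathbf S;W)}{2NT}},\tag{1}
$$

$$
\mathbb E[\operatorname{gen}(\mathbf S,W)]\le(2B+\log d)\sqrt{\frac{\tilde\tau_{\min}I(\mathbf S;W)}{2NT}}.\tag{2}
$$

Here $\tau_{\min}$ and $\tilde\tau_{\min}$ are worst-case mixing times of the tokens and of the length-$\rho$ histories. The later federated extension [2] keeps this form.

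Both factors under the root can be far too large. A model that stores a single context may already carry $\rho\log d$ nats, and one rarely visited slow state determines the worst-case mixing time. For independent data, the first defect is repaired by conditioning on a ghost sample. In [1], [2], such arguments are set aside, because exchanging a training token with a test token changes the law of the trajectory. We therefore ask: *can one condition on a ghost sample for Markovian data without losing in the rate?*

For independent data the theory is well developed. Mutual-information bounds originate with Russo and Zou [3] and Xu and Raginsky [4]. Steinke and Zakynthinou [5] introduced conditional mutual information (CMI) and bounded it by compression size and VC dimension. CMI never exceeds the mutual information [6], and it can be computed from loss differences alone [7]. Its evaluated form characterizes the consistency of interpolating learners [8]. Futami and Fujisawa [9] recently built a sequential supersample for decision-making problems. The population risk studied here calls for a ghost that is an entire independent trajectory.

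For dependent data, blocking [10] leaves an additive mixing error. The delayed online-to-PAC conversion of Abélès, Clerico and Neu [11] has a similar term, which costs a logarithm under geometric mixing and a power of the sample size under polynomial mixing. Paulin's inequalities [12] avoid this term, and they underlie (1), (2) and the spectral PAC-Bayes bounds of [13]. Banerjee and Alquier [14] treat processes with i.i.d. regeneration cycles, including heavy-tailed ones. The information terms in these bounds are unconditional. For uniform convergence, summability of the absolute regularity coefficients is a classical condition [15], [16]. Empirical risk minimization for Markovian next-token prediction is analyzed in [17].

We make three contributions.

*First*, Theorem 1 bounds the gap by a loss-difference CMI and average-case mixing. It implies (2) up to a factor of 4, and it can tend to zero when (1) and (2) are both vacuous. For first-order sources, to which (1) applies, it is at most $\sqrt{8/(\rho+1)}$ times (1). To our knowledge, it is the first bound for Markov data in terms of the CMI of a whole supersample that has the optimal effective sample size. We do not improve the numerical constant in (2).

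*Second*, we prove matching lower bounds, and show that a spectral gap cannot take the place of mixing in a CMI bound.

*Third*, we estimate the CMI of next-token predictors. Storing $k$ windows costs at most $k\log(4NT)$, whatever $\rho$ and $d$ are. For every overfitting learner on a uniformly mixing source, the normalized CMI equals the gap in prediction error up to a logarithmic factor.

Our symmetrization adapts a device from statistical mechanics. Van den Berg [18] swaps parts of two independent Markov fields, and Sheffield's cluster swapping [19] combines such swaps with the Edwards–Sokal coupling [20]. We add a bound on the cluster sizes in terms of average mixing, and the link to conditional information.

Section II fixes the model. Section III states the general bounds, and Section IV applies them to prediction errors. The Appendices contain the proofs.

## II. Problem setup

### A. Data generation process

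Tokens belong to a dictionary of size $d\ge2$, and $Z_t=\varnothing$ is a padding symbol for $t\le0$. The law of $Z_t$ given the past depends only on $t$ and $(Z_{t-\rho},\dots,Z_{t-1})$. The source is *first-order* if this law depends only on $t$ and $Z_{t-1}$. The *windows*

$$X_t=(Z_{t-\rho},\dots,Z_t),\qquad t\in[T],$$

form a finite, possibly time-inhomogeneous Markov chain. For $x$ in the support of $X_s$, let $K_{s,t}(x,\cdot)$ be the law of $X_t$ given $X_s=x$. Logarithms are natural unless a base is shown.

### B. Supervised learning

The training set $\mathbf S$ consists of $N$ independent trajectories, with windows $X_{n,t}$. A possibly randomized algorithm maps $\mathbf S$ to $W\in\mathcal W$. A model $w$ maps a context to logits $g_w\in\mathbb R^d$, whose softmax is $p_w$. Its cross-entropy loss on a window is

$$f_w(X_t)=-\log p_w(Z_t\mid Z_{t-\rho},\dots,Z_{t-1}).$$

**Assumption 1.** For every model and context, $\|g_w\|_\infty\le B$.

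The loss then lies between $\log(1+(d-1)e^{-2B})$ and $\log(1+(d-1)e^{2B})$. This interval has length

$$\Delta\le\min\{4B,\;2B+\log d\}.\tag{3}$$

Our upper bounds hold for any window loss with values in an interval of length $\Delta$. They require no bound on $\|W\|$.

### C. Generalization gap

We set $\operatorname{gen}(\mathbf S,w)=\mathcal L(w)-\hat{\mathcal L}(\mathbf S,w)$, where

$$
\mathcal L(w)=\frac1T\sum_{t}\mathbb E f_w(X_t),\qquad \hat{\mathcal L}(\mathbf S,w)=\frac1{NT}\sum_{n,t}f_w(X_{n,t}).
$$

## III. Bounds on the Generalization Gap

**Definition 1 (Mixing).** Let $X'$ be an independent copy of $X$. For $1\le k<T$, put

$$
\bar d(k)=\max_{t\le T-k}\max_{x,x'}d_{\rm TV}\big(K_{t,t+k}(x,\cdot),K_{t,t+k}(x',\cdot)\big),
$$

$$
\beta(k)=\max_{t\le T-k}\mathbb E\,d_{\rm TV}\big(K_{t,t+k}(X_t,\cdot),K_{t,t+k}(X'_t,\cdot)\big).
$$

Both are set to $1$ at $k=0$ and to $0$ for $k\ge T$. Define

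$$
\Lambda(h)=\sum_{k=0}^h\beta(k),\qquad\Lambda=\sum_{k\ge0}\beta(k),\qquad L_*=\min\{k:\beta(k)\le1/8\}.
$$

Both sequences are nonincreasing by data processing, and $\beta\le\bar d$. The coefficient $\beta$ is within a factor of two of the absolute regularity coefficient, so $L_*$ is a form of the average-mixing time of [21].

As in [1], let $\tau(\delta)$ be the least $k\ge1$ at which the analogue of $\bar d(k)$ for the tokens is at most $\delta$, and let $\tau_{\min}=\inf_{0<\delta<1}\tau(\delta)\big(\frac{2-\delta}{1-\delta}\big)^2$. Define $\tilde\tau(\delta)$ and $\tilde\tau_{\min}$ in the same way for the histories $S_t=(Z_{t-\rho+1},\dots,Z_t)$.

**Definition 2 (Conditional information at spacing $L$).** Fix an integer $L\ge1$. Draw the following independently of each other and of $(\mathbf S,W)$:

- a copy $\mathbf S'$ of $\mathbf S$, with windows $X'_{n,t}$;
- an offset $R$, uniform on $[L]$;
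- i.i.d. uniform signs $U_{n,t}\in\{\pm1\}$.

Let $\mathcal I=\{(n,t)\in[N]\times[T]:t\equiv R \pmod L\}$. For $i\in\mathcal I$, shuffle the training and test windows by setting $\tilde X_i^{U_i}=X_i$ and $\tilde X_i^{-U_i}=X_i'$. Let $D_i=f_W(\tilde X_i^{-1})-f_W(\tilde X_i^{+1})$. With $D,U,\tilde X$ indexed by $\mathcal I$, define

$$\mathrm{CMI}_L=I(D;U\mid\tilde X,R).$$

This is the loss-difference CMI of [5], [7], applied to every $L$-th window. The learner still trains on all the data. Unlike in the i.i.d. case, $U$ is not independent of $\tilde X$.

### A. Loss-less generalization bound

**Theorem 1.** *For every source and algorithm of Section II,*

$$
\big|\mathbb E[\operatorname{gen}(\mathbf S,W)]\big|\le8\Delta\sqrt{\frac{\Lambda\,\mathrm{CMI}_{L_*}}{NT}}.\tag{4}
$$

*For every integer $h\ge1$,*

$$
\big|\mathbb E[\operatorname{gen}(\mathbf S,W)]\big|\le8\Delta\sqrt{\frac{\Lambda(h)\,\mathrm{CMI}_{L_*}}{NT}}+\frac{32\Delta\,\Lambda(h)}h.\tag{5}
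$$

*For every $L$ with $\bar d(L)\le\delta<1$,*

$$
\big|\mathbb E[\operatorname{gen}(\mathbf S,W)]\big|\le\frac{\Delta}{1-\delta}\sqrt{\frac{2(1+2\delta-\delta^2)L\,\mathrm{CMI}_L}{NT}}.\tag{6}
$$

Appendix B gives the full argument, which we outline first.

*Proof sketch.* Given the shuffled pairs, the signs along a trajectory form a one-dimensional Ising model. Its random-cluster representation cuts the trajectory into runs, each carrying one independent fair sign. The Donsker–Varadhan inequality applies to these signs, and involves the runs only through the expected sum of their squared lengths. Since no exponential moment is needed, average-case mixing suffices. A recursion on run probabilities bounds this sum in terms of $\Lambda$.

For independent windows, (6) with $L=1$ and $\delta=0$ recovers the constant of [5]. The next lemma compares Theorem 1 with [1].

**Lemma 1.** *We have $\mathrm{CMI}_L\le\min\{I(\mathbf S;W),\,(NT/L)\log2\}$ and $\Lambda\le1+\tilde\tau_{\min}/4$. The infimum of the right side of (6) over $(L,\delta)$ is at most $4$ times the right side of (2). For a first-order source, $\Lambda\le\rho+\tau_{\min}/4$, and that infimum is at most $\sqrt{8/(\rho+1)}$ times the right side of (1).*

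The proof is in Appendix C.

### B. Lossy generalization bound

The rate–distortion extension of [1], [22] carries over. Consider all $\mathcal W$-valued $\hat W$ generated from $(\mathbf S,W)$ with $\mathbb E[\operatorname{gen}(\mathbf S,W)-\operatorname{gen}(\mathbf S,\hat W)]\le\epsilon$. Let $\mathcal R(\epsilon)$ be the infimum of their conditional informations at spacing $L_*$.

**Corollary 1.** *For every $\epsilon\ge0$,*

$$\mathbb E[\operatorname{gen}(\mathbf S,W)]\le8\Delta\sqrt{\frac{\Lambda\,\mathcal R(\epsilon)}{NT}}+\epsilon.$$

This follows by applying (4) to $\hat W$. By Lemma 1, $\mathcal R(\epsilon)$ is at most the rate $\inf I(\mathbf S;\hat W)$ of [1, Theorem 2].

### C. Lower bounds

**Theorem 2.** *Let $\rho,\tau\ge1$ be integers such that $h=\rho+\tau$ divides $T$. Let $\pi\in(0,1]$, let $m$ be an integer with $1\le m\le\pi NT/h$, and let $d\ge2m+2$. There is a time-inhomogeneous first-order source with*

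$$\tau_{\min}\le4\tau,\qquad\tilde\tau_{\min}\ge4(h-1),\qquad\beta(k)\le2\pi\,\mathbf 1\{k<h\}\quad(k\ge1),$$

*and a model class satisfying Assumption 1 whose empirical risk minimizer $W$ obeys*

$$
I(\mathbf S;W)\le m\log2,\qquad\mathbb E[\operatorname{gen}(\mathbf S,W)]\ge\frac B4\sqrt{\frac{\pi hm}{NT}}.
$$

The proof is in Appendix D. If $\pi h\ge1$, then $\Lambda\le3\pi h$, so (4) is attained up to a universal constant. Taking $\pi=1$ shows that $B\sqrt{(\rho+\tau_{\min})\,\mathrm{CMI}/(NT)}$ is the exact worst-case order for first-order sources.

**Remark 1 (Long-range dependence).** Suppose $\beta(k)\le k^{-\alpha}$ with $0<\alpha<1$, and let $x=\mathrm{CMI}_{L_*}/(NT)>0$. Taking $h=\lceil x^{-1/(1+\alpha)}\rceil$ in (5) gives a gap of $O_\alpha(\Delta x^{\alpha/(1+\alpha)})$. Theorem 2 with $\pi=h^{-\alpha}/2$ and $m=\lfloor\pi NT/h\rfloor$ matches this order. The same exponent appears for heavy-tailed regeneration cycles in [14].

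Spectral bounds [12], [13] use a parameter that is not comparable with $\Lambda$. They have no CMI counterpart.

**Proposition 1.** *Let $N=\rho=1$. For every $T$ there are a dictionary, a stationary reversible first-order source with absolute spectral gap at least $1/4$, and a learner satisfying Assumption 1, such that $\mathbb E[\operatorname{gen}(\mathbf S,W)]\ge B$ and $\mathrm{CMI}_L\le2\log(4T)$ for all $L$.*

The proof is in Appendix F.

## IV. Generalization bounds for next-token prediction

The following estimates extend those of [5]. The second needs a new argument, because the stored windows need not belong to the supersample.

**Lemma 2.** *For every $L$:*

*(i) If the models produce at most $\Pi$ loss vectors on any list of $2NT$ windows, then $\mathrm{CMI}_L\le\log\Pi$.*

*(ii) If $W$ is a fixed function of $k$ training windows, selected by an arbitrary rule, then $\mathrm{CMI}_L\le k\log(4NT)$.*

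The proof is in Appendix E.

### A. Margin-based generalization gap

In this subsection and the next, $f_w(X_t)$ is the indicator that some token has a larger logit than $Z_t$. Thus $\Delta=1$, and we write $\operatorname{gen}_0$ for the gap. The margin gap of [1] satisfies $\operatorname{gen}_\theta\le\operatorname{gen}_0$ for all $\theta\ge0$, since it counts fewer test errors and more training errors.

**Theorem 3.** *Suppose $\bar d(L)\le1/8$. Consider any algorithm whose expected training error is at most half its expected test error, and suppose $\gamma=\mathbb E[\operatorname{gen}_0(\mathbf S,W)]>0$. Then*

$$
\frac{\gamma}{24\lceil\log_2(2/\gamma)\rceil}\le\frac{L\,\mathrm{CMI}_L}{NT}\le3\gamma\log\frac{2e}\gamma.
$$

The proof is in Appendix G. This is a Markovian counterpart of [8]. Its left inequality is a fast-rate bound, nearly linear in $L\,\mathrm{CMI}_L/(NT)$. Its right inequality shows that this bound is nearly tight for each such algorithm and source.

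### B. Linear and self-attention next-token prediction

Let $e_z$ be the one-hot vector of token $z$, with $e_\varnothing=0$. The linear predictor (LNTP) of [1] has logits $\sum_{j=1}^\rho M_je_{z_{t-j}}$. Its self-attention predictor (SANTP) has logits $M_3\sum_{j=1}^\rho\alpha_je_{z_{t-j}}$, where the probability vector $\alpha$ satisfies $\alpha_j\propto\exp(\langle M_1e_{z_{t-1}},M_2e_{z_{t-j}}\rangle/\sqrt\rho)$. All matrices are $d\times d$.

**Corollary 2.** *For every algorithm and every $\theta\ge0$, with no constraint on the matrices,*

$$
\mathbb E[\operatorname{gen}_\theta]\le8d\sqrt{\frac{\rho\Lambda\log(8eNT)}{NT}}\quad\text{(LNTP)},\qquad
\mathbb E[\operatorname{gen}_\theta]\le12d\sqrt{\frac{\Lambda\log(16eNT)}{NT}}\quad\text{(SANTP)}.
$$

The proof is in Appendix E. Dimension-counting rates of this kind are familiar from empirical process theory [10], [16]. Here they follow from the algorithm-dependent inequality (4). They complement [1, Theorems 3 and 4], which depend on norms, margins and higher powers of $\rho$, but only logarithmically on $d$.

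### C. Effect of memory

*Long contexts.* Take i.i.d. uniform tokens, $N=1$, $\rho\ge2$ and $T=\rho^2$, and let $W$ be the last training window. Then $I(\mathbf S;W)=(\rho+1)\log d$ and $\tilde\tau_{\min}=4\rho$. Both (1) and (2) exceed the trivial bound $\Delta$. In contrast, Lemma 2 and (6), with $L=\rho+1$ and $\delta=0$, give $O(\Delta\sqrt{\log\rho/\rho})$.

*Rare slow states.* The source of Theorem 2 with $\pi=1/h$ has $\Lambda\le3$, although $\tilde\tau_{\min}\ge4(h-1)$.

*Higher-order sources.* We compare with (1) only for first-order sources, because pairwise mixing of tokens does not suffice in general. Let $\xi$ and $A_t$, $t\ge-1$, be independent fair bits, and put $Z_t=(A_t,\,A_{t-1}\oplus A_{t-2}\oplus\xi)$. This source has order three and pairwise independent tokens, so $\tau_{\min}=4$. Take $N=1$, $\rho=3$ and $W=\xi$. For $t\ge3$, give logit $B$ to the two tokens consistent with $W$ and $-B$ to the others, and use zero logits earlier. The gap is $B(T-2)/T$, while $I(\mathbf S;W)=\log2$.

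## Appendices

### A. Symmetrization of Markov trajectories

Fix $L$. For $t\le T-L$, write $K=K_{t,t+L}$ and define

$$
\vartheta_t=\frac{|a-b|}{a+b},\qquad a=K(X_t,X_{t+L})K(X'_t,X'_{t+L}),\quad b=K(X_t,X'_{t+L})K(X'_t,X_{t+L}).
$$

Almost surely $a>0$. Exchanging the two windows at either time exchanges $a$ and $b$, and so leaves $\vartheta_t$ unchanged. For integers $k,H\ge1$, let

$$
q(k)=\max_{1\le t\le T-kL}\mathbb E\prod_{l=0}^{k-1}\vartheta_{t+lL},\qquad\kappa(H)=L\Big(1+2\sum_{k=1}^Hq(k)\Big),
$$

where an empty maximum is zero. The sequence $q$ is nonincreasing. A *run* is a set of consecutive indices of $\mathcal I$ in one trajectory.

**Lemma 3.** *There is a random variable $\omega$, conditionally independent of $(\mathbf S,\mathbf S',W)$ given $(\tilde X,R,U)$, such that $\mathcal G=(\tilde X,R,\omega)$ determines a partition of $\mathcal I$ into runs $\mathcal C_j$, called clusters, and signs $s_i$, with the following properties.*

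*(i) Given $\mathcal G$, we have $U_i=\varepsilon_js_i$ for $i\in\mathcal C_j$, where the $\varepsilon_j$ are i.i.d. uniform signs.*

*(ii) Given $R$, two indices $(n,t),(n,t+kL)\in\mathcal I$ share a cluster with probability at most $q(k)$.*

*Proof.* Condition on $R$. The $N$ shuffled pairs of trajectories are independent, so consider one of them, with retained times $t_1<\dots<t_m$. Let $\mu$ be the law of $X_{t_1}$, and let $K_k=K_{t_k,t_{k+1}}$. For $x$ in the support of $\tilde X$, the Markov property gives

$$
\mathbb P(U=u,\tilde X=x)=2^{-m}\mu(x_1^{+1})\mu(x_1^{-1})\prod_{k<m}K_k(x_k^{u_k},x_{k+1}^{u_{k+1}})\,K_k(x_k^{-u_k},x_{k+1}^{-u_{k+1}}).
$$

The $k$-th factor depends on $u$ only through $u_ku_{k+1}$. Call it $a_k$ when this product is $+1$, and $b_k$ otherwise. Hence, given $\tilde X=x$, the sign $U_1$ and the products $\sigma_k=U_kU_{k+1}$ are independent. Moreover, $U_1$ is uniform and $\mathbb P(\sigma_k=1)=a_k/(a_k+b_k)$.

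Let $\sigma_k^*$ be the more likely value of $\sigma_k$, with ties resolved as $+1$. If $\sigma_k=\sigma_k^*$, set $\omega_k=1$ with probability $|a_k-b_k|/\max(a_k,b_k)$, using fresh randomness. In all other cases set $\omega_k=0$. Given $\tilde X=x$, the pairs $(\sigma_k,\omega_k)$ are independent of each other and of $U_1$, with

$$
\mathbb P(\omega_k=1)=\frac{|a_k-b_k|}{a_k+b_k},\qquad\mathbb P(\omega_k=0,\sigma_k=s)=\frac{\min(a_k,b_k)}{a_k+b_k}\quad(s=\pm1).
$$

Join $t_k$ and $t_{k+1}$ in one cluster when $\omega_k=1$. Let $\varepsilon_j$ be the value of $U$ at the first index of $\mathcal C_j$. Let $s_i$ be the product of the $\sigma_k^*$ from that index up to $i$. Then $U_i=\varepsilon_js_i$.

Given $\mathcal G$, the sign $U_1$ and the $\sigma_k$ with $\omega_k=0$ are i.i.d. uniform. They are in bijection with $(\varepsilon_j)$, which proves (i). Finally, $|a_k-b_k|/(a_k+b_k)=\vartheta_{t_k}$ by invariance under exchanges. Conditional independence of the $\omega_k$ gives (ii). ∎

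**Lemma 4.** *(i) If $\bar d(L)\le\delta\le1$, then $q(k)\le(2\delta-\delta^2)^k$.*

*(ii) If $\beta(L)\le1/8$, then $\kappa(H)\le3L+8\Lambda(HL)$ for every $H\ge1$.*

*Proof.* The pair $Y_t=(X_t,X_t')$ is a Markov chain. Given $Y_t=(x,x')$, put $P=K(x,\cdot)$ and $P'=K(x',\cdot)$. Then $Y_{t+L}=(y,y')$ has probability $a=P(y)P'(y')$, and $b=P(y')P'(y)$. Averaging the terms for $(y,y')$ and $(y',y)$ gives

$$
\mathbb E[\vartheta_t\mid Y_t]=\frac12\sum_{y,y'}|a-b|=1-\sum_{y,y'}\min(a,b)\le1-\big(1-d_{\rm TV}(P,P')\big)^2.\tag{7}
$$

The inequality uses $\min(a,b)\ge(P\wedge P')(y)\,(P\wedge P')(y')$. Successive conditioning proves (i).

For (ii), (7) gives $q(1)\le2\beta(L)\le1/4$. Let $k\ge1$, and consider a product $\prod_{l=0}^{2k}\vartheta_{t+lL}$. Bound the factors $l=1,\dots,k$ by one, and put

$$\psi(y)=\mathbb E\Big[\prod_{l=k+1}^{2k}\vartheta_{t+lL}\;\Big|\;Y_{t+L}=y\Big].$$

The product defining $\psi$ lies in $[0,1]$ and depends only on the chain from time $t+L+kL$ onward. Total variation between product measures is at most the sum of the total variations between their factors. Thus, for an independent copy $\bar Y$ of $Y_{t+L}$,

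$$\mathbb E|\psi(Y_{t+L})-\psi(\bar Y)|\le2\beta(kL).$$

By Jensen's inequality, $\mathbb E(\psi-\mathbb E\psi)_+=\frac12\mathbb E|\psi-\mathbb E\psi|\le\beta(kL)$. Also, $\mathbb E\psi\le q(k)$. The Markov property now gives

$$
\mathbb E\prod_{l=0}^{2k}\vartheta_{t+lL}\le\mathbb E[\vartheta_t\,\psi(Y_{t+L})]\le\mathbb E\vartheta_t\;\mathbb E\psi+\mathbb E(\psi-\mathbb E\psi)_+.
$$

Therefore $q(2k+2)\le q(2k+1)\le q(k)/4+\beta(kL)$. With $\Sigma=\sum_{k=1}^Hq(k)$, it follows that

$$
\Sigma\le2q(1)+2\sum_{k=1}^Hq(2k+1)\le\frac12+\frac\Sigma2+2\sum_{k=1}^H\beta(kL).
$$

So $\Sigma\le1+4\sum_{k=1}^H\beta(kL)$. Monotonicity of $\beta$ gives $L\sum_{k=1}^H\beta(kL)\le\Lambda(HL)$, which proves (ii). ∎

### B. Proof of Theorem 1

Each $(n,t)$ lies in $\mathcal I$ with probability $1/L$, and $U_iD_i=f_W(X_i')-f_W(X_i)$. Put $c_j=|\mathcal C_j|$ and $\Gamma_j=\sum_{i\in\mathcal C_j}s_iD_i$, so that $|\Gamma_j|\le\Delta c_j$. Lemma 3 gives the identity

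$$
\mathbb E[\operatorname{gen}(\mathbf S,W)]=\frac L{NT}\,\mathbb E\sum_{i\in\mathcal I}U_iD_i=\frac L{NT}\,\mathbb E\sum_j\varepsilon_j\Gamma_j.\tag{8}
$$

*Change of measure.* Revealing $\omega$ does not increase the information term. Indeed, by the chain rule and the conditional independence in Lemma 3,

$$I(D;U\mid\mathcal G)\le I(D;U,\omega\mid\tilde X,R)=\mathrm{CMI}_L.$$

Let $\mathcal J$ be any $\mathcal G$-measurable set of clusters, and let $\lambda\in\mathbb R$. Given $\mathcal G$, the $\Gamma_j$ are functions of $D$, and the $\varepsilon_j$ are functions of $U$. Under the product of the conditional laws of $D$ and $U$, Lemma 3(i) and $\cosh z\le e^{z^2/2}$ show that

$$\exp\Big(\lambda\sum_{j\in\mathcal J}\varepsilon_j\Gamma_j-\frac{\lambda^2}2\sum_{j\in\mathcal J}\Gamma_j^2\Big)$$

has mean at most one. Apply the Donsker–Varadhan inequality $\mathbb E_P\phi\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^\phi$ conditionally on $\mathcal G$, and then average. This gives

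$$\lambda\,\mathbb E\sum_{j\in\mathcal J}\varepsilon_j\Gamma_j\le\mathrm{CMI}_L+\frac{\lambda^2}2\,\mathbb E\sum_{j\in\mathcal J}\Gamma_j^2.$$

Optimizing over $\lambda$ yields

$$
\Big|\mathbb E\sum_{j\in\mathcal J}\varepsilon_j\Gamma_j\Big|\le\sqrt{2\,\mathrm{CMI}_L\;\mathbb E\sum_{j\in\mathcal J}\Gamma_j^2}.\tag{9}
$$

*Cluster sizes.* An index of $\mathcal C_j$ has at least $\min(c_j,H+1)$ members of its cluster, itself included, within $H$ retained steps. Since $\mathbb E|\mathcal I|=NT/L$, Lemma 3(ii) gives

$$
\mathbb E\sum_jc_j\min(c_j,H+1)\le\frac{NT}L\Big(1+2\sum_{k=1}^Hq(k)\Big)=\frac{NT\,\kappa(H)}{L^2}.\tag{10}
$$

Apply (9) to the clusters with $c_j\le H+1$, and use $|\Gamma_j|\le\Delta c_j$ for the others. By (8) and (10),

$$
\big|\mathbb E[\operatorname{gen}(\mathbf S,W)]\big|\le\Delta\sqrt{\frac{2\kappa(H)\,\mathrm{CMI}_L}{NT}}+\frac{\Delta\,\kappa(H)}{(H+1)L}.\tag{11}
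$$

For $H=T$, no cluster has more than $H+1$ members, so the last term can be omitted.

*Choice of parameters.* Under the hypothesis of (6), Lemma 4(i) gives $\kappa(T)\le L(1+2\delta-\delta^2)/(1-\delta)^2$. This proves (6).

Now let $L=L_*$. Since $\beta(k)>1/8$ for $k<L$, we have $L\le8\Lambda(L-1)$. Lemma 4(ii) then gives $\kappa(H)\le32\Lambda(HL)$. Taking $H=T$ proves (4). For $h\ge L$, taking $H=\lfloor h/L\rfloor$ proves (5). For $h<L$, the last term of (5) exceeds $\Delta$, so (5) is trivial. ∎

### C. Proof of Lemma 1

By data processing, and the independence of $(\mathbf S',R)$ and the signs from $(\mathbf S,W)$,

$$\mathrm{CMI}_L\le I(W;U\mid\tilde X,R)\le I(W;\mathbf S,\mathbf S',R,U)=I(W;\mathbf S).$$

Also, $\mathrm{CMI}_L\le\mathbb H(U\mid R)=(NT/L)\log2$, where $\mathbb H$ denotes entropy.

Let $\bar d_S$ and $\bar d_Z$ be the worst-case coefficients of the histories and the tokens. The window $X_{t+k+1}$ is obtained from $S_{t+k}$ through a kernel that does not depend on $X_t$. Hence $\bar d(k+1)\le\bar d_S(k)$. For a first-order source, $X_{t+k+\rho}$ is obtained from $Z_{t+k}$ in the same way, so $\bar d(k+\rho)\le\bar d_Z(k)$.

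The worst-case coefficients of a Markov chain are submultiplicative. Since $(2-\delta)^2\ge4(1-\delta)$,

$$\sum_{k\ge0}\bar d_S(k)\le\frac{\tilde\tau(\delta)}{1-\delta}\le\frac{\tilde\tau(\delta)}4\Big(\frac{2-\delta}{1-\delta}\Big)^2.$$

The same holds for $\bar d_Z$ and $\tau(\delta)$ when the source is first-order. Together with $\beta\le\bar d$, this proves both bounds on $\Lambda$.

The right side of (6) is at most $\frac{2\Delta}{1-\delta}\sqrt{L\,I(\mathbf S;W)/(NT)}$. Choose $L=\tilde\tau(\delta)+1\le2\tilde\tau(\delta)$. Using (3) and $2-\delta\ge1$, and taking the infimum over $\delta$, gives the comparison with (2). For (1), choose $L=\rho+\tau(\delta)\le(\rho+1)\tau(\delta)$, and note that (3) implies $2B(1+2\rho)+\log d\ge(\rho+1)\Delta$. ∎

### D. Proof of Theorem 2

*Source.* Reserve one blank token and $2m$ label tokens $(i,s)\in[m]\times\{\pm1\}$. Split each trajectory into independent blocks of length $h$. With probability $1-\pi$, a block is entirely blank. Otherwise it is *active*: it repeats one uniformly drawn label $\tau$ times, and then has $\rho$ blanks.

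This source is first-order, and $Z_{t+\tau}$ is independent of $Z_t$. Thus $\tau_{\min}\le4\tau$. The histories at positions $1,\dots,h-1$ of a block reveal its content. Thus $\tilde\tau(\delta)\ge h-1$ for all $\delta<1$, and $\tilde\tau_{\min}\ge4(h-1)$.

Every block ends with $\rho$ blanks, so $X_t$ depends only on the block containing $t$. Hence $\beta(k)=0$ for $k\ge h$. For $1\le k<h$, we have $\beta(k)\le\max_t\mathbb P(X_t\ne X_t')\le2\pi$.

*Models.* Let $\mathcal W=\{\pm1\}^m$, so that $I(\mathbf S;W)\le m\log2$. If the context has no label, all logits are zero. If its most recent label is $(i,s)$, that label and the blank receive logit $w_isB$, and all other tokens receive $-w_isB$.

At each of the positions $2,\dots,h$ of an active block with label $(i,s)$, the loss is $\log(2+(d-2)e^{-2Bw_is})$. Everywhere else it is $\log d$. Since $d\ge4$,

$$G:=\log\frac{2+(d-2)e^{2B}}{2+(d-2)e^{-2B}}\ge\log\frac{1+e^{2B}}{1+e^{-2B}}=2B.$$

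*Gap.* Let $V_i$ be the sum of the signs $s$ over the training blocks with label $(i,s)$. The empirical risk equals a term independent of $w$, minus $\frac{(h-1)G}{2NT}\sum_iw_iV_i$. The population risk is the mean of the first term. The minimizer $W_i=\operatorname{sign}V_i$, with ties resolved as $+1$, therefore satisfies

$$\mathbb E[\operatorname{gen}(\mathbf S,W)]=\frac{(h-1)G}{2NT}\,m\,\mathbb E|V_1|.$$

The variable $V_1$ is a sum of independent symmetric $\{0,\pm1\}$-valued variables. Its variance is $v=\pi NT/(hm)\ge1$, and $\mathbb EV_1^4\le v+3v^2\le4v^2$. Hölder's inequality gives

$$\mathbb E|V_1|\ge\frac{v^{3/2}}{(\mathbb EV_1^4)^{1/2}}\ge\frac{\sqrt v}2.$$

Using $h-1\ge h/2$ and $G\ge2B$ completes the proof. ∎

### E. Proofs of Lemma 2 and Corollary 2

*Lemma 2.* Given $(\tilde X,R)$, the vector $D$ takes at most $\Pi$ values. This proves (i).

For (ii), condition throughout on $R$ and $\tilde X=\tilde x$, and consider only values $u$ of positive conditional probability. Given $U=u$, the training set has the law of the source conditioned on $X_i=\tilde x_i^{u_i}$ for $i\in\mathcal I$. By the Markov property, the stretches separated by retained times are then independent. Each has a law that depends only on its at most two neighboring retained windows.

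Consequently, for a fixed tuple $\iota\in([N]\times[T])^k$, the conditional law of $X_\iota$ depends on at most $2k$ coordinates of $u$. Let $V$ record the selected positions and their windows. Then

$$
\Xi:=\sum_v\max_u\mathbb P(V=v\mid U=u)\le\sum_\iota\sum_x\max_u\mathbb P(X_\iota=x\mid U=u)\le(NT)^k4^k.
$$

Mutual information is at most the maximal leakage $\log\Xi$ [23]. To see this, put $Q(v)=\max_u\mathbb P(V=v\mid U=u)/\Xi$, and note that

$$I(V;U)\le\mathbb E\,D_{\rm KL}(P_{V|U}\|Q)\le\log\Xi.$$

Since $D$ is a function of $(V,\tilde X,R)$, averaging over $(\tilde X,R)$ proves (ii). ∎

*Corollary 2.* We use the following form of Warren's theorem [24]: $M\ge p$ real polynomials of degree at most $r$ in $p$ variables realize at most $(8erM/p)^p$ sign vectors in $\{-1,0,1\}^M$.

The errors on $2NT$ windows are determined by the signs of $2NT(d-1)$ logit differences. For LNTP, these are linear in $p=\rho d^2$ variables. For SANTP, put $E_{z,z'}=\exp(\langle M_1e_z,M_2e_{z'}\rangle/\sqrt\rho)$. The logit of a token $y$ minus that of $z_t$ has the sign of

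$$\sum_{j:\,z_{t-j}\ne\varnothing}E_{z_{t-1},z_{t-j}}\big(M_3[y,z_{t-j}]-M_3[z_t,z_{t-j}]\big).$$

This is quadratic in the $p=2d^2$ entries of $(E,M_3)$.

In both cases $p\ge2(d-1)$, so we may pad the list to $M=pNT$ polynomials. Then $\log\Pi\le p\log(8erNT)$, with $r=1$ for LNTP and $r=2$ for SANTP. Apply Lemma 2(i) and (4). ∎

### F. Proof of Proposition 1

By [25], there are connected $6$-regular graphs of arbitrarily large girth in which every adjacency eigenvalue other than $6$ has modulus at most $2\sqrt5$. Choose one with girth greater than $4T$ and with $d\ge30T$ vertices. Let the source be its stationary simple random walk. The absolute spectral gap is at least $1-\sqrt5/3>1/4$.

Let $W$ be the unique shortest path from $Z_1$ to $Z_T$. In every context, give logit $B$ to the vertices of $W$ and $-B$ to all others. Lemma 2(ii) gives $\mathrm{CMI}_L\le2\log(4T)$.

Given $Z_t$, the past and the future are independent walks, which behave as walks on the $6$-regular tree. For $1<t<T$, they leave $Z_t$ by different edges with probability $5/6$. Each then avoids returning to $Z_t$ with probability at least $4/5$. On this event $Z_t\in W$, so $\mathbb P(Z_t\in W)\ge8/15$. This also holds trivially for $t\in\{1,T\}$.

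An independent test token lies in $W$ with probability at most $T/d\le1/30$. The loss is smaller by $2B$ on $W$ than off it. Hence the expected gap is at least $2B(8/15-1/30)=B$. ∎

### G. Proof of Theorem 3

Let $\zeta$ be the sum of the expected training and test errors. The hypothesis gives $\gamma\le\zeta\le3\gamma$. Put $x=L\,\mathrm{CMI}_L/(NT)$.

*Lower bound on $x$.* If $c_j\le H$, then $\Gamma_j^2$ is at most $H$ times the number of training and test errors in $\mathcal C_j$. Therefore

$$\mathbb E\sum_{j:\,c_j\le H}\Gamma_j^2\le\frac{H\zeta NT}L.$$

An index in a larger cluster belongs to a run of $H+1$ indices contained in that cluster. At most $H+1$ runs of this length contain a given index. By Lemmas 3(ii) and 4(i), this event has probability at most $(H+1)4^{-H}\le2^{-H}$. Now (8) and (9) give

$$\gamma\le\sqrt{6H\gamma x}+2^{-H}.$$

Taking $H=\lceil\log_2(2/\gamma)\rceil$ yields $x\ge\gamma/(24H)$.

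*Upper bound on $x$.* Let $r_{n,t}=\mathbb P(f_W(X_{n,t})\ne f_W(X'_{n,t}))$. The average of these probabilities is at most $\zeta\le2$. Given $R$, a retained $D_{n,t}\in\{0,\pm1\}$ is nonzero with probability $r_{n,t}$. Its entropy is thus at most $\varphi(r_{n,t})$, where $\varphi(r)=r\log(2e/r)$ is concave and increasing on $[0,2]$. It follows that

$$
\mathrm{CMI}_L\le\mathbb H(D\mid R)\le\frac1L\sum_{n,t}\varphi(r_{n,t})\le\frac{NT}L\,\varphi(\zeta)\le\frac{NT}L\,3\gamma\log\frac{2e}\gamma.\qquad∎
$$
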